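# Testing Goodness of Fit of Mixture Density Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a joint sample, we ask whether the conditional distribution of a response is a mixture of at most $C$ components whose weights and parameters are arbitrary functions of a $d$-dimensional covariate. This is the hypothesis that a mixture density network with $C$ components can fit the data, however large the network. We determine the minimax separation rate in total variation when the data distribution is $s$-smooth in the covariate and the covariate distribution is unknown. We show that 1) for components with one scalar parameter, such as Gaussians of known variance, the rate is exactly $n^{-Cs/(2Cs+(C-1)d)}$ for every $C\ge2$, so each added component changes the exponent; 2) this rate is attained by a determinant test that never fits a mixture; and 3) for Gaussian components with learned means and covariances, the rate is, up to logarithms, $n^{-2s/(4s+d)}$ for $C=1$ and $n^{-s/(2s+d)}$ for every $C\ge2$. With two or more such components, testing the model is therefore as hard as learning the conditional distribution.

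## 1 INTRODUCTION

A mixture density network (MDN; Bishop, 1994) models a response as a mixture of $C$ simple distributions, with weights and parameters computed from a covariate by a neural network. A poor fit can have two causes. The network may be too small or badly trained. Or the data may not be a $C$-component mixture at all, in which case no network will help. A test of the fitted model cannot tell these apart.

Conditional goodness-of-fit tests go back at least to Andrews (1997) and Zheng (2000). Jitkrittum, Kanagawa and Schölkopf (2020) introduced kernel tests of a fixed conditional density that leave the covariate distribution unspecified, and used them to criticize a 20-component MDN. They presented the fixed-model null as a first step, and left open the composite null that some member of a model family is correct. Later work extends their test to other domains (Matteucci and Kalinke, 2026). For unconditional models, it also gives minimax rates for a fixed model (Hagrass et al., 2024) and tests of finite-dimensional families (Key et al., 2025). For an MDN, however, the unknown parameter is a function, and the family is singular wherever weights vanish or components merge.

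Another line of work studies the number of components of a mixture. Determinants of moment matrices were used for this purpose by Lindsay (1989) and Dacunha-Castelle and Gassiat (1997). Gassiat and Naulet (2026) obtain minimax results for separated Gaussian mixtures without covariates. With covariates, Kasahara and Shimotsu (2015) test the order of parametric mixture regressions, and Huang et al. (2013) estimate nonparametric ones. Pointwise rank tests appear in other models (Fortuna, 2008; Reiß and Winkelmann, 2023). To our knowledge, no minimax rate was known for testing the order of a mixture with nonparametric parameter functions.

In the present work we find these rates for every $C$:

| Components | $C=1$ | $C\ge2$ |
|---|---|---|
| One scalar parameter (Theorem 1, up to constants) | $n^{-1/2}\vee n^{-4s/(4s+d)}$ | $n^{-Cs/(2Cs+(C-1)d)}$ |
| Gaussian, learned means and covariances (Theorem 4, up to logarithms) | $n^{-2s/(4s+d)}$ | $n^{-s/(2s+d)}$ |

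For $d=2$ and $s=1$, the first row gives $n^{-1/2},n^{-1/3},n^{-3/10},\dots$, tending to the learning rate $n^{-1/4}$. The second row reaches $n^{-1/4}$ already at $C=2$. The results hold for every $s>0$ if the unknown covariate density is smooth, and for $s>d/4$ if it is only bounded above and below.

Our techniques build on nonparametric functional estimation. The exponents for $C\ge2$ in the first row are those found by Lepski, Nemirovski and Spokoiny (1999) for estimating even $L_p$ norms. Expansion around a pilot estimate and multiscale truncation appear in Kerkyacharian and Picard (1996) and Robins et al. (2008), where the rate $n^{-4s/(4s+d)}$ also arises. Moment-matching lower bounds for one-sided hypotheses appear in Juditsky and Nemirovski (2002). Our contributions are a reweighted determinant that is optimal at all singularities at once, and two estimates (Propositions 2 and 5) relating the algebra of mixtures to total variation.

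## 2 BACKGROUND

### 2.1 SMOOTHNESS AND RATES

For a function on $[0,1]^d$, the Hölder norm $\|\cdot\|_{(s)}$ is the sum of the sup norms of its derivatives up to order $\lceil s\rceil-1$ and the Hölder seminorms, with exponent $s-\lceil s\rceil+1$, of those of top order. For $m\ge1$, define

$$\varepsilon_m:=n^{-\frac{ms}{2ms+(m-1)d}},\qquad \eta:=n^{-\frac{s}{2s+d}}.$$

Thus $\varepsilon_1$ is the parametric rate, $\varepsilon_2$ is the classical testing rate (Ingster, 1993), and $\varepsilon_m$ increases to the learning rate $\eta$. With $\gamma=d/s$,

$$(\varepsilon_m/\eta)^m=n^{-\frac{\gamma}{(2+\gamma)(2+\gamma-\gamma/m)}},\qquad \varepsilon_m^m=n^{-\frac{m^2}{(2+\gamma)m-\gamma}}.\tag{1}$$

The first expression increases in $m\ge1$, and the second decreases in $m\ge2$.

We write $\lesssim$ and $\asymp$ for comparisons that hold for large $n$, with constants depending only on the fixed parameters of the problem. The symbol $\lesssim_{\log}$ also allows a fixed power of $\log n$.

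### 2.2 MOMENT MATRICES OF MIXTURES

Let $\{f_\theta\}$ be densities, with respect to a common measure, indexed by a nondegenerate compact interval $\Theta$. We call them a *scalar family* if the following hold.

- **(F1)** There are functions $\psi_0=1,\psi_1,\dots,\psi_{2C}$ with $\int\psi_jf_\theta=\theta^j$. Every moment of $w:=\sum_j|\psi_j|$ under $f_\theta$ is bounded in $\theta$.
- **(F2)** The map $\theta\mapsto f_\theta$ is infinitely differentiable into the weighted space $L^1(w)$.
- **(F3)** On some nondegenerate subinterval, $\chi^2(f_\theta\|f_{\theta'})\lesssim(\theta-\theta')^2$.

One example is $\mathcal N(\theta,1)$, with Hermite polynomials as the $\psi_j$. For $\Theta\subset(0,\infty)$, others are $\mathcal N(0,\theta)$ and the Poisson and exponential distributions with mean $\theta$.

For a probability measure $\nu$ on $\Theta$, let $f_\nu=\int f_\theta\,d\nu$ and $v_\theta=(1,\theta,\dots,\theta^C)^\top$. The *moment matrix* $H(\nu)=\int v_\theta v_\theta^\top d\nu$ is positive semidefinite. It is the mean under $f_\nu$ of

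$$Z=(\psi_{i+j}(Y))_{0\le i,j\le C},\tag{2}$$

and it is singular exactly when $\nu$ has at most $C$ support points.

## 3 THE CONDITIONAL DETERMINANT DISCREPANCY (CDD)

In this section we treat scalar families. Complete proofs of all results are in Appendix A.

**Problem Setting** We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with density $g(x)r(y|x)$. The covariate density $g$ on $[0,1]^d$ is unknown and satisfies $1/L\le g\le L$. Write $r_\psi(x)=\mathbb E[\psi(Y)|X=x]$. We work under either of two assumptions.

- **(A)** $s>0$, and $\|g\,r_\psi\|_{(s)}\le L$ whenever $|\psi|\le w$.
- **(B)** $s>d/4$, and $\|r_\psi\|_{(s)}\le L$ whenever $|\psi|\le w$.

Here $L$ is a sufficiently large fixed constant. Let $\mathcal M_C$ be the set of mixtures of at most $C$ components, and put

$$\operatorname{dist}(q,\mathcal M_C)=\inf_{q'\in\mathcal M_C}\|q-q'\|_1,\qquad \Delta_C=\mathbb E\operatorname{dist}\big(r(\cdot|X),\mathcal M_C\big).$$

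We test

$$H_0:\ r(\cdot|x)\in\mathcal M_C\text{ for almost all }x\qquad\text{against}\qquad H_1:\ \Delta_C\ge\varepsilon.$$

Fix $\alpha\in(0,1)$. The *minimax radius* $\varepsilon^*_{n,C}$ is the infimum of those $\varepsilon$ for which some test has worst-case type I and type II errors summing to at most $\alpha$.

**Rationale** Smoothness is assumed of the data distribution under both hypotheses. The null places no restriction on the functions that compute the weights and parameters. A rejection is thus evidence against every network with $C$ components, and $\Delta_C$ is an error that none of them can avoid. An MDN with Hölder weights and parameters satisfies the smoothness condition in (B), and that in (A) if $g$ is also Hölder.

**Theorem 1** (Scalar families). *Suppose that for each $x$, $r(\cdot|x)=f_{\nu_x}$ for some probability measure $\nu_x$ on $\Theta$. Under either (A) or (B),*

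$$\varepsilon^*_{n,1}\asymp n^{-1/2}\vee n^{-\frac{4s}{4s+d}},\qquad \varepsilon^*_{n,C}\asymp n^{-\frac{Cs}{2Cs+(C-1)d}}\quad(C\ge2).$$

*The lower bounds hold even if $g\equiv1$ is known and the alternatives have at most $C+1$ components.*

*Proof (sketch).* For the lower bound, divide $[0,1]^d$ into small cubes. In each cube, add to one heavy component a random subset of $C$ light components. Under the null an odd number of light components is omitted, and under the alternative an even number. Only the alternative ever uses all $C+1$ components, yet any $C-1$ observations from a cube have the same law in both cases. The upper bound is attained by the test below. ∎

**Proposed statistic** The smallest eigenvalue of the moment matrix controls the distance to the null linearly, with no condition on weights or separation.

**Proposition 2.** *For every $\nu$, $\operatorname{dist}(f_\nu,\mathcal M_C)\lesssim\lambda_{\min}(H(\nu))$. If $\nu$ has at most $C+1$ support points, the reverse inequality also holds.*

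Multiplying a matrix by $g(x)$ does not change its rank. We may therefore define a function $F$ and a measure $\mu$ by

$$\text{(A): } F(x)=g(x)\,\mathbb E[Z|X=x],\ \ d\mu=dx;\qquad \text{(B): } F(x)=\mathbb E[Z|X=x],\ \ d\mu=g\,dx.\tag{3}$$

From one block of the sample we compute a piecewise polynomial estimate of $F$ on cubes of side about $\eta^{1/s}$ (Section A.2). We project its values onto a known bounded closed convex set $\mathcal K$ containing the values of $F$. Call the result the *pilot* $\tilde F$, and put $e=F-\tilde F$. For the matrices (2), $\mathcal K$ consists of the $M\succeq0$ with $M_{00}\ge1/L$ and Frobenius norm at most a large constant.

The *conditional determinant discrepancy* is

$$T=\int\frac{\det F(x)}{\det(\tilde F(x)+\eta I)}\,d\mu(x).\tag{4}$$

It vanishes exactly under $H_0$, whatever the pilot. Without the denominator, a region where $C$ eigenvalues have size $\varepsilon$ would give a signal of only $\varepsilon^C$. This would be lost in the noise from regions with well separated components.

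### 3.1 HYPOTHESIS TESTING WITH THE CDD

The integrand of (4) is a polynomial in $e(x)$ whose coefficients need not be smooth in $x$. The next result estimates any such integral. It applies to any $Z=z(Y)$ in a separable Hilbert space with $\|z\|\lesssim w$, provided every conditional moment of $w(Y)$ is bounded. The objects $F,\mu,\tilde F,e$ are defined as above.

**Proposition 3.** *Let $A_x$ be $m$-linear forms depending measurably on $x$ and on the pilot, and let $\mathcal I=\int A_x[e(x),\dots,e(x)]\,d\mu$. There is an estimator $\hat{\mathcal I}$ such that:*

1. *if $m\in\{0,1\}$, then $\mathbb E|\hat{\mathcal I}-\mathcal I|\lesssim n^{-1/2}\big(\mathbb E\int\|A_x\|^2d\mu\big)^{1/2}$;*
2. *if $m\ge2$ and $\|A_x\|\le1$, then $\mathbb E|\hat{\mathcal I}-\mathcal I|\lesssim\varepsilon_m^m$.*

*Moreover, $\sup_x\mathbb E\|e(x)\|^p\lesssim\eta^p$ for each $p\ge1$. Under (B), expectations are conditional on part of the covariates, and the bounds hold on an event of probability $1-o(1)$, uniformly over the class.*

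Applying this to each homogeneous part of (4) gives an estimator $\hat T$. For $C\ge2$, put $u=\varepsilon_C/\eta$ and $\tau=\eta/u$. For a large constant $\kappa$, **reject $H_0$ if**

$$\hat T>\kappa u^C\qquad\text{or}\qquad S:=\int\big(\lambda_{\min}(\tilde F(x))-\tau\big)_+dx>\kappa\varepsilon_C.\tag{5}$$

The first statistic detects diffuse misfit below the noise level of the pilot. The second detects large misfit on a small region.

Leaving the network unrestricted matters in Theorem 1. Suppose the null also required each component parameter to lie in a Hölder ball with $s>d/2$. One could then minimize $n^{-1}\sum_i c(X_i)^\top Z_i\,c(X_i)$ over a Hölder ball of coefficient vectors $c$ of monic polynomials of degree $C$. The population minimum is zero under that null and is always at least $\mathbb E\lambda_{\min}(H(\nu_X))$. Standard bracketing bounds then give the rate $n^{-1/2}$. No such restriction helps in the next section.

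## 4 GAUSSIAN COMPONENTS WITH LEARNED COVARIANCES

Now let $Y\in\mathbb R^{d_y}$, and let $\mathcal M_C$ consist of the mixtures of at most $C$ Gaussians with arbitrary means and covariances. The results are the same if the covariances must be diagonal, as in the MDN of Jitkrittum et al. (2020).

We assume that, given $X=x$, the response has the law of $Y_0+N$, where $N\sim\mathcal N(0,I)$ is independent of $Y_0$ and $\mathbb E[e^{|Y_0|^2/L}|X=x]\le L$. For large $L$ this covers all Gaussian mixtures with bounded means and covariances between $I$ and a fixed multiple of $I$. In (A) and (B) we take $w(y)=1+|y|^2$.

**Theorem 4** (Learned covariances). *Under either (A) or (B),*

$$n^{-\frac{2s}{4s+d}}\lesssim\varepsilon^*_{n,1}\lesssim_{\log}n^{-\frac{2s}{4s+d}},\qquad \frac{n^{-\frac{s}{2s+d}}}{\log^2n}\lesssim\varepsilon^*_{n,C}\lesssim_{\log}n^{-\frac{s}{2s+d}}\quad(C\ge2).$$

*The second lower bound holds even if the level is required only at mixtures of two fixed, known Gaussians with a Hölder weight function.*

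*Proof (sketch).* Let $\phi_v$ be the density of $\mathcal N(0,vI)$. A wide Gaussian is itself a mixture of narrow ones. Hence $(1-t)\phi_3+t\phi_2$ remains an admissible distribution when $t$ is slightly *negative*. By Proposition 5, no $C$-component mixture can imitate a negative weight. A valid test must therefore decide whether a smooth function is nonnegative, which is nearly as hard as estimating it. ∎

**Proposition 5.** *For every $C$ there is $c>0$ such that $\operatorname{dist}\big((1+t)\phi_3-t\phi_2,\mathcal M_C\big)\ge ct$ for all $t\in(0,1]$.*

The difficulty is that components of a competing mixture can merge into $\phi_3$ at different speeds, or escape to infinity. We handle merging with Hilbert's basis theorem, which Belkin and Sinha (2010) used in learning Gaussian mixtures.

## 5 CONCLUSION

We have determined how well one can test whether any MDN with $C$ components fits the data. For scalar families, every $C$ has its own exponent. For Gaussians with learned covariances and $C\ge2$, no test improves by more than logarithms on estimating the conditional density and measuring its distance to the model.

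Three questions remain open: the exact logarithmic factors in Theorem 4, rough covariate densities with $s\le d/4$, and multivariate components with known covariance. Our tests also use $s$ and $L$, and a data-driven calibration is left for future work.

## References

Andrews, D. (1997). A conditional Kolmogorov test. *Econometrica*.

Belkin, M. and Sinha, K. (2010). Polynomial learning of distribution families. *FOCS*.

Bishop, C. (1994). Mixture density networks. Technical report, Aston University.

Dacunha-Castelle, D. and Gassiat, É. (1997). The estimation of the order of a mixture model. *Bernoulli*.

Fortuna, N. (2008). Local rank tests in a multivariate nonparametric relationship. *J. Econometrics*.

Gassiat, É. and Naulet, Z. (2026). Minimax estimation of the order of separated Gaussian location mixtures. arXiv:2612.04129.

Gautschi, W. (2004). *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press.

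Hagrass, O., Sriperumbudur, B. and Balasubramanian, K. (2024). Minimax optimal goodness-of-fit testing with kernel Stein discrepancy. arXiv:2404.08278.

Huang, M., Li, R. and Wang, S. (2013). Nonparametric mixture of regression models. *JASA*.

Ingster, Y. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives. *Math. Methods Statist.*

Jitkrittum, W., Kanagawa, H. and Schölkopf, B. (2020). Testing goodness of fit of conditional density models with kernels. *UAI*.

Juditsky, A. and Nemirovski, A. (2002). On nonparametric tests of positivity/monotonicity/convexity. *Ann. Statist.*

Kasahara, H. and Shimotsu, K. (2015). Testing the number of components in normal mixture regression models. *JASA*.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets. *Ann. Statist.*

Key, O., Gretton, A., Briol, F.-X. and Fernandez, T. (2025). Composite goodness-of-fit tests with kernels. *JMLR*.

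Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*.

Lindsay, B. (1989). Moment matrices: applications in mixtures. *Ann. Statist.*

Matteucci, F. and Kalinke, F. (2026). Conditional kernel Stein discrepancy. arXiv:2610.11863.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*

Reiß, M. and Winkelmann, L. (2023). Inference on the maximal rank of time-varying covariance matrices using high-frequency data. *Ann. Statist.*

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2.

Zheng, J. X. (2000). A consistent test of conditional parametric distributions. *Econometric Theory*.

# Supplementary

## A PROOFS

We use two known results.

**Lemma 6** (Gauss quadrature; Gautschi, 2004, Section 1.4). *Let $\nu$ be a probability measure on $\Theta$ with more than $C$ support points. There is a probability measure $\nu'$ on $C$ points of $\Theta$ such that every $\varphi$ with $2C$ continuous derivatives satisfies*

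$$\Big|\int\varphi\,d(\nu-\nu')\Big|\le\frac{\|\varphi^{(2C)}\|_\infty}{(2C)!}\min_p\int p^2d\nu,$$

*where $p$ ranges over monic polynomials of degree $C$.*

**Lemma 7** (Rosenthal's inequality; Pinelis, 1994). *For independent centered $\xi_i$ in a separable Hilbert space and $p\ge2$,*

$$\mathbb E\Big\|\sum_i\xi_i\Big\|^p\le c_p\Big[\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^{p/2}+\sum_i\mathbb E\|\xi_i\|^p\Big].$$

### A.1 PROOF OF PROPOSITION 2

Let $\lambda=\lambda_{\min}(H(\nu))$. We may assume that $\nu$ has more than $C$ support points.

**Upper bound.** A unit eigenvector gives a polynomial $q(\theta)=c\prod_i(\theta-z_i)$ of degree at most $C$ with $\int q^2d\nu=\lambda$. Its coefficient vector has norm one, so $|c|\prod_i(1+|z_i|)\ge1$.

Take $R\ge1$ with $\Theta\subset[-R,R]$. If $|z_i|>2R$, then $|\theta-z_i|\gtrsim1+|z_i|$ on $\Theta$. Hence $|q|\gtrsim|p_0|$ on $\Theta$, where $p_0=\prod_{|z_i|\le2R}(\theta-z_i)$ is real and monic. Multiplying $p_0$ by a power of $\theta$ gives a monic $p$ of degree $C$ with $\int p^2d\nu\lesssim\lambda$.

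Apply Lemma 6 to $\varphi(\theta)=\int\psi f_\theta$ for all $|\psi|\le1$. By (F2), $\|f_\nu-f_{\nu'}\|_1\lesssim\lambda$.

**Reverse bound.** Let $\nu$ have $C+1$ support points and $\nu'$ at most $C$. Then $\nu-\nu'$ is carried by distinct points $t_0,\dots,t_{2C}$. As a functional, it is a combination $\sum_jc_j[t_0,\dots,t_j]$ of divided differences. So

$$f_\nu-f_{\nu'}=\sum_jc_j\,f[t_0,\dots,t_j],\qquad \|H(\nu)-H(\nu')\|\lesssim|c|.$$

By (F2), the sum extends to a continuous $L^1$-valued function of $(t,c)\in\Theta^{2C+1}\times\mathbb R^{2C+1}$. It is nonzero when $c\ne0$: if $j$ is the first index with $c_j\neq0$, its integral against $\psi_j$ is $c_j$. By compactness, its $L^1$ norm is $\gtrsim|c|$. Since $H(\nu')$ is singular,

$$\lambda\le\|H(\nu)-H(\nu')\|\lesssim\|f_\nu-f_{\nu'}\|_1.\qquad∎$$

### A.2 PROOF OF PROPOSITION 3

Split the sample into a fixed number of *smoothing blocks* $0,1,2,\dots$ and one *evaluation block*, each of size $N\asymp n$.

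**Smoothers.** At level $l\ge0$, divide $[0,1]^d$ into $K_l=(2^l\lceil\eta^{-1/s}\rceil)^d$ equal cubes. Then $K_l/n\asymp\eta^22^{dl}$. For a cube $Q$, let $\mathbf p_Q$ be an $L^2(Q)$-orthonormal basis of the polynomials of degree less than $\lceil s\rceil$, extended by zero. From one block define

$$\hat F_l(x)=\mathbf p_Q(x)^\top\Gamma_Q^{-1}\frac1N\sum_i\mathbf p_Q(X_i)Z_i,\qquad x\in Q,$$

where $\Gamma_Q=I$ under (A), and $\Gamma_Q=N^{-1}\sum_i\mathbf p_Q(X_i)\mathbf p_Q(X_i)^\top$ under (B).

We will use only levels with $K_l\lesssim n^{2d/(4s+d)}$. Under (B) this exponent is less than one. Bernstein's inequality and a union bound then show that, with probability $1-o(1)$, all these $\Gamma_Q$ have eigenvalues in $[1/(2L),2L]$. Under (B) we condition on the covariates of the smoothing blocks and assume this event. Each cube then contains $O(n/K_l)$ points of each smoothing block.

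Put $F_l=\mathbb E\hat F_l$ and $\xi_l=\hat F_l-F_l$. For all $x$ and all deterministic $\Psi$,

$$\|F(x)-F_l(x)\|\lesssim\eta2^{-sl},\qquad \mathbb E\|\xi_l(x)\|^2\lesssim\eta^22^{dl},\tag{6}$$

$$\mathbb E\Big(\int\langle\Psi,\xi_l\rangle d\mu\Big)^2\lesssim\frac1n\int\|\Psi\|^2d\mu.\tag{7}$$

To see this, write $\hat F_l(x)=\sum_iW_i(x)Z_i$. The summands are independent, $|W_i(x)|\lesssim K_l/n$, and $W_i(x)=0$ unless $x$ and $X_i$ share a cube.

- The map $F\mapsto F_l$ is bounded in sup norm on each cube and reproduces the polynomials above. Taylor's theorem for $\langle v,F\rangle$, over unit vectors $v$, gives the first bound in (6).
- Summing variances gives the second bound in (6).
- For $X_i\in Q$, Cauchy–Schwarz gives $\|\int W_i\Psi\,d\mu\|^2\lesssim(K_l/n^2)\int_Q\|\Psi\|^2d\mu$. Summing variances gives (7).

Lemma 7 gives $\mathbb E\|\xi_0(x)\|^p\lesssim\eta^p+\eta^{2(p-1)}\lesssim\eta^p$ for $p\ge2$. The pilot is the projection onto $\mathcal K$ of $\hat F_0$ from block 0. Projection is a contraction, so $\mathbb E\|e(x)\|^p\lesssim\eta^p$.

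**Linear terms.** By (3), $\int\langle\Psi,F\rangle d\mu=\mathbb E\langle\Psi(X),Z\rangle$. Given functions $\Psi$ and $U$, we estimate $\int\langle\Psi,F-U\rangle d\mu$ from the evaluation block by

$$\text{(A): }\frac1N\sum_i\langle\Psi(X_i),Z_i\rangle-\int\langle\Psi,U\rangle dx;\qquad\text{(B): }\frac1N\sum_i\langle\Psi(X_i),Z_i-U(X_i)\rangle.\tag{8}$$

Both are unbiased. The variance is $\lesssim n^{-1}\int\|\Psi\|^2d\mu$ under (A), and $\lesssim n^{-1}\int\|\Psi\|^2(1+\|U\|^2)d\mu$ under (B). Taking $U=\tilde F$ settles $m=1$. For $m=0$, integrate exactly under (A) and use the sample mean under (B).

**Expansion for $m\ge2$.** Argument $i$ of $A_x$ uses block $i$, marked by a superscript. Set $F^i_{-1}=\hat F^i_{-1}=\tilde F$. Under (B), set $F^i_l=F$ beyond the permitted levels. Let $D^i_l=F^i_l-F^i_{l-1}$, and define $\hat D^i_l$ in the same way. Then $e=\sum_{l\ge0}D^i_l$. With $h=\eta+\|e\|$, (6) gives

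$$\|D^i_l(x)\|+\|F(x)-F^i_{l-1}(x)\|\lesssim h(x)2^{-sl}.\tag{9}$$

Expand every argument of $A_x[e,\dots,e]$. Group the terms by the first position $p$ at which the largest level occurs, and sum over the level in that position. This gives $\mathcal I=\sum_{p=1}^m\sum_j\mathcal I_{p,j}$, where $j=(j_i)_{i\ne p}$ ranges over tuples of nonnegative integers and

$$\mathcal I_{p,j}=\int A_x\big[D^1_{j_1},\dots,F-F^p_{l-1},\dots,D^m_{j_m}\big]d\mu.$$

Here $l$ is the least integer with $l>j_i$ for $i<p$ and $l\ge j_i$ for $i>p$. Writing $J=\max_ij_i$ and $|j|=\sum_ij_i$, we have $l\in\{J,J+1\}$. By (9),

$$\mathbb E|\mathcal I_{p,j}|\lesssim\beta_j:=\eta^m2^{-s(|j|+J)}.$$

**Estimating one term.** Let $\Psi(x)$ represent the linear form in argument $p$ obtained by putting $\hat D^i_{j_i}(x)$ in the other arguments. Define $\hat{\mathcal I}_{p,j}$ by (8) with $U=\hat F^p_{l-1}$. We claim that

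$$\mathbb E|\hat{\mathcal I}_{p,j}-\mathcal I_{p,j}|\lesssim\sigma_j:=n^{-1/2}\eta^{m-1}2^{d|j|/2}.\tag{10}$$

Given the pilot, the arguments are independent, and argument $i\ne p$ has pointwise second moment $\lesssim h^22^{dj_i}$. Under (B), $U$ has bounded pointwise second moment, since the permitted levels have at most $n$ cubes. The evaluation block therefore contributes a mean squared error $\lesssim\sigma_j^2$.

It remains to bound $\int\langle\Psi,F-U\rangle d\mu-\mathcal I_{p,j}$. Split each argument into its mean and its noise, given the pilot. The difference is a sum of $2^m-1$ integrals, each with at least one noise argument.

In each integral, select argument $p$ if it is a noise argument, and any noise argument otherwise. Apply (7) to the selected argument, conditionally on the other blocks. Each remaining argument $i\ne p$ has second moment $\lesssim h^22^{dj_i}$. If argument $p$ remains, it is a mean, so its squared norm is $\lesssim h^2$. The integral thus has second moment

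$$\lesssim n^{-1}2^{d|j|}\int\mathbb E\,h^{2(m-1)}d\mu\lesssim\sigma_j^2.$$

This proves (10).

**Truncation.** Let $\hat{\mathcal I}$ be the sum of the $\hat{\mathcal I}_{p,j}$ with $\sigma_j\le\beta_j$. Since $|j|\ge J$, these terms satisfy $2^{J(2s+d/2)}\le\eta\sqrt n$. Hence $K_J\lesssim n^{2d/(4s+d)}$, as promised. The total error is $\lesssim\sum_j\min(\beta_j,\sigma_j)$.

Define the real number $J_*$ by $\eta2^{-sJ_*}=\varepsilon_m$. Put $G=(m-1)J-|j|\ge0$ and $z=m(J-J_*)-G$. Substitution gives

$$\beta_j=\varepsilon_m^m\,2^{-sz},\qquad\sigma_j=\varepsilon_m^m\,2^{d((m-1)z-G)/(2m)}.$$

Use the first expression if $2(m-1)z\ge G$, and the second otherwise. In both cases $\min(\beta_j,\sigma_j)\le\varepsilon_m^m2^{-c(|z|+G)}$ for a constant $c>0$. Finally,

$$\max_i|j_i-J_*|\le|J-J_*|+G\le2(|z|+G).$$

The terms thus decay geometrically away from $(J_*,\dots,J_*)$, and their sum is $O(\varepsilon_m^m)$. ∎

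### A.3 PROOF OF THEOREM 1: UPPER BOUND

Let $\lambda(x)=\lambda_{\min}(F(x))$. Under $H_0$, $\lambda=0$ almost everywhere. In general $\int\lambda\,dx\gtrsim\Delta_C$ by Proposition 2. The largest eigenvalues of $F$ and $\tilde F$ are at least $1/L$.

**Case $C=1$.** The integral $\int\det F\,d\mu$ vanishes under $H_0$ and is $\gtrsim\Delta_1$. Its integrand is a quadratic in $e$ with bounded coefficients. Proposition 3 estimates it with error $O(n^{-1/2}+\varepsilon_2^2)$. Thresholding this estimate and applying Markov's inequality gives the claim.

**Case $C\ge2$: level.** In an eigenbasis of $\tilde F$, with eigenvalues $\tilde\lambda_i$,

$$\det(\tilde F+e)=\sum_{P\subset\{0,\dots,C\}}\det(e_{PP})\prod_{i\notin P}\tilde\lambda_i.$$

After division by $\prod_i(\tilde\lambda_i+\eta)$, the coefficient of $\det(e_{PP})$ is at most

$$\prod_{i\in P}(\tilde\lambda_i+\eta)^{-1}\lesssim\eta^{-\min(|P|,C)}.$$

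Proposition 3 and (1) now give

$$\mathbb E|\hat T-T|\lesssim n^{-1/2}+\sum_{m=1}^C(\varepsilon_m/\eta)^m+\eta^{-C}\varepsilon_{C+1}^{C+1}\lesssim u^C.$$

Also, $R:=\int(\|e\|-\tau)_+dx\le\int\|e\|^2dx/\tau$ has mean $\lesssim\eta^2/\tau=\varepsilon_C$. Choose $\kappa$ so that, for every distribution in the class, with probability at least $1-\alpha/4$,

$$|\hat T-T|\le\kappa u^C\quad\text{and}\quad R\le\kappa\varepsilon_C.\tag{11}$$

Under $H_0$ we have $T=0$, and $S\le R$ by Weyl's inequality. So the test (5) does not reject on the event (11).

**Case $C\ge2$: power.** Suppose $\int\lambda\,dx\ge A\varepsilon_C$ with $A\ge\max(4,4\kappa)$. Weyl's inequality gives $S\ge\int(\lambda-2\tau)_+dx-R$. If this integral exceeds $2\kappa\varepsilon_C$, the test rejects on (11).

Otherwise $\int\min(\lambda,2\tau)dx\ge A\eta u/2$. Put $t=\min(1,\lambda/\eta)^C$ and $\bar t=\int t\,dx$. Since $\min(\lambda,2\tau)\le\eta t^{1/C}+2\tau t$, Jensen's inequality gives

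$$Au/2\le\bar t^{\,1/C}+2\bar t/u.$$

Thus $\bar t\ge(Au/4)^C$ or $\bar t\ge Au^2/8$. Since $u\le1$ and $C\ge2$, both imply $\bar t\ge Au^C/8$.

Next, $\tilde F+\eta I\preceq(1+\|e\|/\eta)(F+\eta I)$. Also $\det F/\det(F+\eta I)\gtrsim t$, because one eigenvalue of $F$ is at least $1/L$ and the other $C$ are at least $\lambda$. A second use of Jensen's inequality gives

$$T\gtrsim\int t\,(1+\|e\|/\eta)^{-C-1}dx\ge\bar t\,(1+\bar e)^{-C-1},\qquad\bar e:=\frac{\int t\|e\|\,dx}{\eta\bar t}.$$

The function $t$ is deterministic, so $\mathbb E\bar e\lesssim1$. With probability at least $1-\alpha/4$ we therefore have $T\ge cAu^C$, where $c$ does not depend on $A$. For $A>2\kappa/c$, the test rejects with probability at least $1-\alpha/2$. ∎

### A.4 PROOF OF THEOREM 1: LOWER BOUND

The following version of the moment-matching method serves for both theorems.

**Lemma 8.** *Let $q_{b,t}$ be admissible response densities, indexed by $M$ labels $b$ and by $t\in[0,t_0]$. Assume that $q_{b,0}$ does not depend on $b$. Assume also, uniformly in the labels, that $t\mapsto q_{b,t}$ has bounded derivatives in $L^1(w)$ up to order $\lceil s\rceil$, and that $\chi^2(q_{b,t}\|q_{b',t})\lesssim t^2$. Let $k\in\{1,2\}$, and let $\pi_0,\pi_1$ be distributions on the labels such that:*

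1. *$\int q_{b,t_1}\otimes\dots\otimes q_{b,t_l}\,d(\pi_1-\pi_0)(b)=0$ for all $l<m$ and all $t_1,\dots,t_l$;*
2. *under $\pi_0$, $q_{b,t}\in\mathcal M_C$ for all $t$;*
3. *with $\pi_1$-probability at least a fixed positive constant, $\operatorname{dist}(q_{b,t},\mathcal M_C)\ge\delta t^k$ for all $t$.*

*If $m$ and $M$ are fixed, then $\varepsilon^*_{n,C}\gtrsim\delta\varepsilon_m^k$. If $m\ge\log n$ and $M\le n$, then $\varepsilon^*_{n,C}\gtrsim\delta\eta^k$.*

*Proof.* Let $\epsilon=\varepsilon_m$ in the first case and $\epsilon=\eta$ in the second. Take $g\equiv1$ and $a=c_0\epsilon$, and divide $[0,1]^d$ into $K=\lceil\epsilon^{-1/s}\rceil^d$ cubes. In each cube $Q$, place a rescaled copy $B_Q$ of a fixed nonzero smooth bump with values in $[0,1]$ and support in the interior. Draw labels $b_Q$ independently from $\pi_i$, and set

$$r(\cdot|x)=q_{b_Q,\,aB_Q(x)},\qquad x\in Q.$$

For $|\psi|\le w$, the function $r_\psi-\int\psi q_{b,0}$ has derivatives of order $j\le\lceil s\rceil$ bounded by $O(aK^{j/d})$. Its Hölder norm is therefore $O(aK^{s/d})=O(c_0)$, and the smoothness assumption holds for small $c_0$.

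Under $\pi_0$ the null holds. Under $\pi_1$, Chebyshev's inequality gives $\Delta_C\gtrsim\delta a^k$ with probability $1-o(1)$. By Pinsker's inequality, it suffices to make the Kullback–Leibler divergence between the two resulting laws of the sample small.

Condition on which cube contains each $X_i$. This has the same distribution in both cases, and it makes the cubes independent. A cube with $N$ points has law $P_i=\int p_b^{\otimes N}d\pi_i(b)$, where $p_b$ is the density of $(X,Y)$ given that cube and its label.

Choose $b_*$ with $\pi_0(b_*)\ge1/M$, and put $h_b=p_b/p_{b_*}-1$. Under $p_{b_*}$, the function $h_b$ has mean zero and squared $L^2$ norm at most $c_1a^2$. Since $P_0\ge p_{b_*}^{\otimes N}/M$, orthogonality and condition 1 give

$$\chi^2(P_1\|P_0)\le M\sum_{l\ge1}\binom Nl\Big\|\int h_b^{\otimes l}d(\pi_1-\pi_0)\Big\|^2\le4M\sum_{l\ge m}\binom Nl(c_1a^2)^l.$$

As $\mathbb E\binom Nl\le(n/K)^l/l!$, the Kullback–Leibler divergence for the whole sample is at most

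$$4MK\sum_{l\ge m}\frac{(c_1na^2/K)^l}{l!}.$$

In the first case $n\epsilon^2/K\asymp K^{-1/m}$, so this is $O(c_0^{2m})$. In the second case $c_1na^2/K\le1$ for small $c_0$, so it is $O(n^2/m!)=o(1)$. ∎

Now choose distinct $\theta_0,\dots,\theta_C$ in the interior of the subinterval in (F3). For $b\in\{0,1\}^C$ and $t\le1/(2C)$, let

$$q_{b,t}=f_{\theta_0}+t\sum_{i=1}^Cb_i(f_{\theta_i}-f_{\theta_0}).$$

The $\chi^2$ condition holds by (F3), since $q_{b,t}\ge f_{\theta_0}/2$. Let $\pi_0$ be uniform on the labels with an odd number of zeros, and $\pi_1$ on those with an even number.

Any $C-1$ coordinates are independent and uniform under both priors, which gives condition 1 with $m=C$. Under $\pi_0$ some light component is absent, which gives condition 2. With $\pi_1$-probability $2^{1-C}$, all $b_i$ equal one. The moment matrix is then at least $t\sum_{i=0}^Cv_{\theta_i}v_{\theta_i}^\top\succeq ctI$, so Proposition 2 gives condition 3 with $k=1$. Hence $\varepsilon^*_{n,C}\gtrsim\varepsilon_C$ for every $C\ge1$.

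For $C=1$ we need one more construction. Let $q_{\pm,t}=f_{\theta_0\pm t}$, and let $q_{0,t}$ be their average. Take $\pi_0$ uniform on $\pm$ and $\pi_1$ concentrated on $0$. The derivative and $\chi^2$ conditions follow from (F2), (F3) and convexity. Condition 1 holds with $m=2$. The moment matrix of $q_{0,t}$ is bounded and has determinant $t^2$, so Proposition 2 gives condition 3 with $k=2$. Hence $\varepsilon^*_{n,1}\gtrsim\varepsilon_2^2$. ∎

### A.5 PROOF OF PROPOSITION 5

By taking the first marginal, we may assume $d_y=1$. Suppose the claim fails. Then along a sequence of $t\in(0,1]$ and $q\in\mathcal M_C$,

$$\|q+t\phi_2-(1+t)\phi_3\|_1=o(t).$$

**Moment equations.** Multiplication by $e^{-y^2/2}$ turns a Gaussian density of variance $v$ into a multiple, at most one, of a Gaussian density of variance $v/(1+v)$. Describe the new Gaussian by $z=(a,b)$, where $a$ is its mean and $3/4+b$ its variance. Then $|b|\le1$. The density $\phi_3$ corresponds to $z=0$. The density $\phi_2$ corresponds to $z_0=(0,-1/12)$, with multiplier $1/\sqrt3$.

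Define polynomials $h_k$ by

$$e^{a\zeta+b\zeta^2/2}=\sum_{k\ge0}h_k(z)\,\zeta^k/k!.$$

Then $h_k(z)$ is the mean, under the new Gaussian, of the $k$th Hermite polynomial with variance parameter $3/4$. Also $h_k(0)=0$ for $k\ge1$. A polynomial times $e^{-y^2/2}$ is bounded, so for each fixed $k\ge1$,

$$\sum_{i=0}^C\omega_ih_k(z_i)=o(t).\tag{12}$$

Here $\omega_0=t/\sqrt3$, while $\omega_i\in[0,1]$ and $z_i$ for $i\ge1$ come from the components of $q$.

Pass to a subsequence and split the indices into three sets: $I_0$, where $z_i\to0$; $I_1$, where $z_i$ has a finite nonzero limit $\bar z_i=(\bar a_i,\bar b_i)$; and $I_\infty$, where $|a_i|\to\infty$. Note that $0\in I_1$.

**Merging components.** Regard $p_k=\sum_{i\in I_0}\omega_ih_k(z_i)$ as a polynomial in the variables $\omega_i,a_i,b_i$. Give these variables degrees $0,1,2$ respectively. Then $p_k$ is homogeneous of degree $k$.

By Hilbert's basis theorem, the ideal $(p_1,p_2,\dots)$ is generated by $p_1,\dots,p_{k_0}$ for some $k_0$. Taking homogeneous parts, for $k>k_0$ we have $p_k=\sum_{j=1}^{k_0}c_{kj}p_j$, with $c_{kj}$ homogeneous of degree $k-j>0$. Each $c_{kj}$ therefore tends to zero along our sequence. Put

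$$\Sigma=\sum_{j=1}^{k_0}|p_j|+\sum_{i\in I_1}\omega_i\ \ge\ t/\sqrt3.$$

Then $p_k=o(\Sigma)$ for each $k>k_0$.

**Escaping components.** For $i\in I_\infty$ we have $h_k(z_i)=a_i^k(1+o(1))$. The weights are nonnegative, so (12) gives $\sum_{I_\infty}\omega_ia_i^k=O(\Sigma)$ for every even $k\ge2$. Comparison with a larger even power shows that $\sum_{I_\infty}\omega_i|a_i|^k=o(\Sigma)$ for every $k$.

**The limit.** Along a further subsequence, $p_j/\Sigma\to\bar p_j$ for $j\le k_0$ and $\omega_i/\Sigma\to\bar\omega_i\ge0$ for $i\in I_1$. These limits satisfy $\sum_j|\bar p_j|+\sum_i\bar\omega_i=1$. Dividing (12) by $\Sigma$ and comparing Taylor coefficients gives

$$\sum_{i\in I_1}\bar\omega_i\,e^{\bar a_i\zeta+\bar b_i\zeta^2/2}=\sum_{i\in I_1}\bar\omega_i-\sum_{j=1}^{k_0}\bar p_j\,\zeta^j/j!.$$

The functions $e^{a\zeta+b\zeta^2/2}$ with distinct real $(a,b)$ are linearly independent over the polynomials, as their growth for $\zeta\to+\infty$ shows. Every $\bar z_i$ is nonzero, and nonnegative weights at equal points cannot cancel. So every $\bar\omega_i$ is zero, and then every $\bar p_j$ is zero. This contradicts the normalization. ∎

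### A.6 PROOF OF THEOREM 4

**Lower bounds.** For $b\in[-1,1]$, let $q_{b,t}=\phi_3+tb(\phi_2-\phi_3)$. This is the convolution of $\phi_1$ with $\phi_2+tb(\phi_1-\phi_2)$. For small $t$, the latter is a probability density bounded by $2\phi_2$, so $q_{b,t}$ is admissible. The $\chi^2$ condition of Lemma 8 holds because $\phi_2/\phi_3$ is bounded. For $b\ge0$ we have $q_{b,t}\in\mathcal M_2$. For $b<0$, Proposition 5 gives $\operatorname{dist}(q_{b,t},\mathcal M_C)\gtrsim t|b|$.

For $C=1$, take $\pi_0$ concentrated on $0$ and $\pi_1$ uniform on $\pm1$. Lemma 8 with $m=2$ gives $\varepsilon^*_{n,1}\gtrsim\varepsilon_2$.

For $C\ge2$, let $D=\lceil\log n\rceil$ and $b_-=-D^{-2}$. Let $b_i=(1+\cos(i\pi/D))/2$ for $0\le i\le D$. Lagrange interpolation gives numbers $\ell_i$ of alternating sign such that $p(b_-)=\sum_i\ell_i\,p(b_i)$ for every polynomial $p$ of degree at most $D$. Applying this to the Chebyshev polynomial $T_D(2b-1)$ yields

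$$\sum_i|\ell_i|=T_D(1+2D^{-2})\le\cosh2<4.$$

Let $\pi_0$ have masses proportional to $\max(\ell_i,0)$ at the $b_i$. Let $\pi_1$ have masses proportional to $\max(-\ell_i,0)$ at the $b_i$ and to $1$ at $b_-$. The two priors have the same moments up to order $D$, and $\pi_1(b_-)\ge1/4$. Lemma 8 with $m=D+1$ gives $\varepsilon^*_{n,C}\gtrsim\eta/\log^2n$. The null distributions used are mixtures of $\phi_2$ and $\phi_3$ with a Hölder weight.

**Preparation for the upper bounds.** Let $k_n$ be the function on $\mathbb R^{d_y}$ whose Fourier transform is the indicator of the ball of radius $2\sqrt{\log n}$. Then $\|k_n\|_2\lesssim_{\log}1$. Apply Proposition 3 to

$$Z=\Big(k_n(\cdot-Y)/\|k_n\|_2,\ \ \bar Y\bar Y^\top\Big),\qquad \bar Y=(1,Y^\top)^\top.$$

Write $F=(V/\|k_n\|_2,M)$, and let $\tilde V,\tilde M$ be the corresponding parts of the pilot. The conditional covariance of $Y$ is at least $I$ and its moments are bounded. We may therefore take $\mathcal K$ to be the product of a ball in $L^2$ and $\{M:cI\preceq M\preceq I/c\}$, for a small $c>0$.

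Let $r^\circ(x)=g(x)r(\cdot|x)$ under (A), and $r^\circ(x)=r(\cdot|x)$ under (B). Then $V=k_n*r^\circ$. The Fourier transform of $r^\circ(x)$ is $O(e^{-|\omega|^2/2})$, so $\|V(x)-r^\circ(x)\|_2\lesssim1/n$. Also, $r^\circ(x)$ has mass $O(1/n)$ outside a ball $\mathbb B$ of radius $O(\sqrt{\log n})$.

**Case $C\ge2$.** By Cauchy–Schwarz on $\mathbb B$,

$$\mathbb E\int\|\tilde V(x)1_{\mathbb B}-r^\circ(x)\|_1\,dx\lesssim_{\log}\eta.$$

The $L^1$ distance to the cone $\{aq:a\ge0,\ q\in\mathcal M_C\}$ is 1-Lipschitz. At $r^\circ(x)$ it is comparable to $\operatorname{dist}(r(\cdot|x),\mathcal M_C)$, because $\|r-q\|_1\le2\|r-aq\|_1$ for probability densities $r,q$. Thresholding the integrated distance of $\tilde V1_{\mathbb B}$ to this cone gives $\varepsilon^*_{n,C}\lesssim_{\log}\eta$.

**Case $C=1$.** Let $\Phi(M)$ be $M_{00}$ times the Gaussian density with the mean and covariance given by $M/M_{00}$. For the diagonal model, keep only the diagonal of that covariance. On $\{cI\preceq M\preceq I/c\}$, the map $\Phi$ has two bounded derivatives into $L^2$. After enlarging $\mathbb B$ by a constant factor, $\Phi(M)$ has mass $O(1/n)$ outside $\mathbb B$.

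Put $\rho(x)=r^\circ(x)-\Phi(M(x))$ and $\varrho^2=\int\|\rho\|_2^2\,d\mu$. Then $\varrho=0$ under $H_0$, and in general $\Delta_1\lesssim_{\log}\varrho+1/n$. Define the linearization

$$\tilde\rho=V-\Phi(\tilde M)-\Phi'(\tilde M)(M-\tilde M).$$

Taylor's theorem gives $\mathbb E\int\|\tilde\rho-\rho\|_2^2\,d\mu\lesssim\eta^4$.

We can write $\tilde\rho=\rho_0+\Lambda e$, where $\rho_0=\tilde V-\Phi(\tilde M)$ and the linear map $\Lambda$ depend only on the pilot. Both have pointwise norm $\lesssim_{\log}1$, and $\mathbb E\int\|\rho_0\|_2^2d\mu\lesssim_{\log}\varrho^2+\eta^2$. Apply Proposition 3 to the three terms of

$$\|\tilde\rho\|_2^2=\|\rho_0\|_2^2+2\langle\rho_0,\Lambda e\rangle+\|\Lambda e\|_2^2.$$

This gives an estimate $\hat T_1$ of $\int\|\tilde\rho\|_2^2d\mu$ with mean absolute error $\lesssim_{\log}n^{-1/2}(\varrho+\eta)+\varepsilon_2^2$.

Comparing exponents shows that $\eta^2\le\varepsilon_2$, $n^{-1/2}\le\varepsilon_2$ and $n^{-1/2}\eta\le\varepsilon_2^2$. Consequently,

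$$\mathbb E|\hat T_1-\varrho^2|\le\ell_n(\varepsilon_2\varrho+\varepsilon_2^2)$$

for some $\ell_n$ with $1\le\ell_n\lesssim_{\log}1$. Put $\kappa=4/\alpha$, and reject when $\hat T_1>\kappa\ell_n\varepsilon_2^2$. By Markov's inequality, the type I error is at most $\alpha/4+o(1)$. The same bound holds for the type II error whenever $\varrho\ge3\kappa\ell_n\varepsilon_2$. Hence $\varepsilon^*_{n,1}\lesssim_{\log}\varepsilon_2$. ∎
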